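# Newton method for stochastic control problems with regression on the current state

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Newton method of Gobet and Grangereau, conditional expectations are computed in practice by regression on a Markov factor and on the current state. The iterates, however, remember the states of the previous iterations. The regression therefore makes an error of first order, even with infinitely many samples and basis functions. We ask whether the method survives this error. We work in continuous time and without sampling error, for scalar convex problems with linear dynamics, bounded data, bounded Lipschitz second derivatives and a running cost strongly convex in the control.

We prove that the errors made in the two linear backward equations cancel, so that conditioning on the factor and the current state preserves local quadratic convergence. Gradient descent is not protected in this way. On an explicit linear-quadratic problem with affine regressors, one Newton step is exact, whereas gradient descent fails to converge for every small constant step and a generic initial control. The original line search can also loop forever. We replace it by step lengths that increase exponentially along the time axis, and prove global convergence on every horizon, with an eventually quadratic rate. For finite regression bases, we bound the error by the approximation error of the gradient of the value function along the iterates.

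## 1 Introduction

We consider the stochastic control problem

$$
\mathcal J(u)=\mathbb E\Big[\int_0^T l(t,u_t,X^u_t)\,dt+\Psi(X^u_T)\Big]\longrightarrow\min_u,\qquad X^u_t=x_0+\int_0^t\alpha_su_s\,ds, \tag{1.1}
$$

with random coefficients. Gobet and Grangereau [GG22] showed that a Newton step for (1.1) requires three backward equations: one for the adjoint process $Y$, a Riccati equation for a process $P$, and a linear equation for a process $\Pi$. With exact conditional expectations, they proved global and eventually quadratic convergence.

In their implementation the coefficients are driven by a Markov process $\xi$. At iteration $k$, each conditional expectation is replaced by a regression on $(\xi_t,X^{(k)}_t)$, and this pair is treated as Markov [GG22, Section 4.3.1]. In general it is not. The control $u^{(k)}$ is $u^{(k-1)}$ plus a correction, so it depends on the earlier states $X^{(k-1)},X^{(k-2)},\dots$ The information that is dropped can change the adjoint process by as much as the current distance to the optimum (Examples 3.2 and 3.4).

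*Does the Newton method still converge when it forgets its previous states, and is the convergence still quadratic?*

**Earlier work.** Bender and Zhang [BZ08] pointed out that the Markov dimension of Picard iterates for coupled forward-backward equations grows at each iteration. They iterate on feedback functions instead, and prove convergence under weak coupling or monotonicity conditions. Reisinger, Stockinger and Zhang [RSZ23] note the same drawback for open-loop gradient methods. Their feedback method converges linearly under conditions such as a short horizon, a large discount or a weak coupling.

Policy iteration converges globally [KŠS20], and locally at a quadratic rate [GGKTZ26], but these results concern nondegenerate diffusions and solve a linear PDE on the whole state space at each step. Arbitrary horizons can also be treated by backward induction or continuation, using a decoupling field [DM06; CCD19]. Least-squares value iteration may diverge even when its basis contains the value function [TV96]. We know of no previous analysis of the information lost when an open-loop Newton or gradient iteration is regressed on its current state.

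**Our contributions.** We use the assumptions of [GG22], recalled in Section 2.1. We do not study time discretization or sampling errors.

1. With Markov coefficients and conditioning on $(\xi_t,X_t^u)$, a full Newton step still squares the error in the uniform norm (Theorem 3.3). This uses the same regression for $Y$ and $\Pi$. Computing $Y$ exactly and regressing $\Pi$ destroys the estimate (Example 3.4).
2. The line search of [GG22] may never terminate (Example 3.5). With small step lengths graded in time, both the Newton and the gradient iteration converge linearly on any horizon, up to an approximation error (Theorem 3.7). In the setting of item 1 this error vanishes. We then obtain a globally and eventually quadratically convergent algorithm in which every regression involves only $(\xi_t,X_t)$ (Theorem 3.8).
3. For gradient descent, constant steps are not enough. On a scalar linear-quadratic problem with affine regressors and no approximation error, the optimum is unstable for every constant step. For all small steps, the initial controls that lead to convergence form a meagre set (Theorem 4.1).

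**Organization of the paper.** Section 2 gives the setting. Section 3 studies the Newton method and Section 4 gradient descent. Two proofs are deferred to Section 5.

**Notations.** The filtration $(\mathcal F_t)$ satisfies the usual conditions, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For $q\in\{2,\infty\}$, $|V|_q$ is the norm of $V$ in $L^q(\Omega)$. The space $\mathbb L^q$ consists of the progressive processes with

$$\|Z\|_q:=\operatorname*{ess\,sup}_{t\in[0,T]}|Z_t|_q<\infty .$$

We identify processes that agree $dt\otimes d\mathbb P$-a.e., and so omit left limits. We write $\dot X^v_t=\int_0^t\alpha_sv_s\,ds$. When a control $u$ is fixed, $X=X^u$, and the derivatives $l_u,l_x,l_{uu},\dots$ are evaluated at $(t,u_t,X_t)$. A star refers to the optimal control $u^*$.

## 2 Control problem and regressions: setting and preliminary results

### 2.1 Setting and assumptions

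The control and the state are real-valued. The following two assumptions hold throughout.

**(Reg)** The processes $\alpha$ and $l(\cdot,u,x)$ are predictable, $\Psi(x)$ is $\mathcal F_T$-measurable and $x_0$ is $\mathcal F_0$-measurable. The functions $l$ and $\Psi$ are $C^2$ in $(u,x)$. A constant $L$ bounds $|\alpha|$, the second derivatives, and their Lipschitz constants in $(u,x)$. The initial state is bounded, as are the values and first derivatives of $l$ and $\Psi$ at the origin.

**(Conv)** The functions $l$ and $\Psi$ are convex in $(u,x)$, and $l_{uu}\ge\mu>0$.

The next assumption is used only where stated.

**(Markov)** There is a progressive $\mathbb R^d$-valued process $\xi$, Markov with respect to $(\mathcal F_t)$, such that $\alpha_t$ and $l(t,\cdot)$ are Borel functions of $(t,\xi_t)$, and $\Psi(\cdot)$ is a Borel function of $\xi_T$.

The adjoint and Riccati processes of a control are defined by

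$$
Y_t=\mathbb E_t\Big[\Psi'(X_T)+\int_t^Tl_x\,ds\Big],\qquad
P_t=\mathbb E_t\Big[\Psi''(X_T)+\int_t^Tf_s(P_s)\,ds\Big], \tag{2.1}
$$

where $f_s(p)=l_{xx}-(l_{ux}+\alpha_sp)^2/l_{uu}$. We use two results of [GG22]. They apply on any interval $[t,T]$, with initial state in $L^2(\mathcal F_t)$.

**(F1)** The cost is strongly convex and differentiable on the space of square-integrable controls, with gradient $l_u+\alpha Y$. Its unique minimizer is characterized by $l_u+\alpha Y=0$. The minimizer $u^*$ of (1.1) is bounded. (Propositions 2.3 and 2.5, Theorems 2.6 and 3.15 there.)

**(F2)** Let $\mathsf A,\mathsf B,\mathsf C$ be bounded adapted processes and $\Gamma\in L^\infty(\mathcal F_T)$, with $\mathsf B\le0$, $\mathsf C\ge0$ and $\Gamma\ge0$. The equation

$$P_s=\mathbb E_s\Big[\Gamma+\int_s^T(2\mathsf AP+\mathsf BP^2+\mathsf C)\,dr\Big]$$

has a unique bounded solution, which is nonnegative. Every square-integrable solution of

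$$dX_s=(\mathsf AX+\mathsf BY)_s\,ds,\qquad Y_s=\mathbb E_s\Big[\Gamma X_T+\int_s^T(\mathsf CX+\mathsf AY)\,dr\Big]$$

satisfies $Y=PX$. (Lemma 3.5 and Theorem 3.7 there.)

The Riccati equation in (2.1) corresponds to

$$\mathsf A=-\alpha l_{ux}/l_{uu},\qquad \mathsf B=-\alpha^2/l_{uu},\qquad \mathsf C=l_{xx}-l_{ux}^2/l_{uu}. \tag{2.2}$$

Since $f_s\le L$, its solution lies in $[0,P_{\max}]$, where $P_{\max}:=L(1+T)$.

### 2.2 The decoupling field

For $\chi\in L^2(\mathcal F_t)$, let $u^{t,\chi}$ be the optimal control started from $\chi$ at time $t$. Let $X^{t,\chi},Y^{t,\chi},P^{t,\chi}$ be the associated processes, and set

$$\lambda_t(\chi):=Y^{t,\chi}_t,\qquad p_t(\chi):=P^{t,\chi}_t .$$

These play the role of the first and second derivatives of the value function in the state.

**Proposition 2.1.** *There is $C=C(T,\mu,L)$ such that the following hold.*

1. *For $\chi,\chi'\in L^2(\mathcal F_t)$, almost surely,*
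$$|\lambda_t(\chi')-\lambda_t(\chi)|+|p_t(\chi')-p_t(\chi)|\le C|\chi'-\chi|,$$
$$|\lambda_t(\chi')-\lambda_t(\chi)-p_t(\chi)(\chi'-\chi)|\le C|\chi'-\chi|^2 .$$
*If $l$ and $\Psi$ are quadratic, then $p_t(\chi)$ does not depend on $\chi$ and the last left-hand side is zero.*
2. *For $s\ge t$, $Y_s^{t,\chi}=\lambda_s(X_s^{t,\chi})$ and $P_s^{t,\chi}=p_s(X_s^{t,\chi})$.*
3. *For $u\in\mathbb L^2$, the processes $\lambda_t(X^u_t)$ and $p_t(X^u_t)$ have progressive versions.*
4. *Under (Markov), $\lambda_t(\chi)$ and $p_t(\chi)$ are $\sigma(\xi_t,\chi)$-measurable, up to null sets.*

The proof is in Section 5.1.

### 2.3 Regressions

**Definition 2.2.** An *$L^q$-regression* with bound $K$ is a family of linear maps $\mathcal R_t:L^q(\mathcal F_T)\to L^q(\mathcal F_t)$, of norm at most $K$, such that $\mathcal R_t=\mathcal R_t\mathbb E_t$. We also require $t\mapsto\mathcal R_tV_t$ to have a progressive version for every measurable process $V$ with values in $L^q(\mathcal F_T)$.

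We assume that each control $u\in\mathbb L^q$ comes with such a regression $\mathcal R^u$, with $K$ independent of $u$. No continuity in $u$ is assumed. There are two main examples.

- *Regression on the current state:* $\mathcal R^u_t=\mathbb E[\,\cdot\mid\xi_t,X^u_t]$, for $q=2$ or $q=\infty$. Progressive versions are obtained by conditioning on $(t,\xi_t,X^u_t)$ under $dt\otimes d\mathbb P$.
- *Least squares:* $\mathcal R^u_t$ is the orthogonal projection onto the span of finitely many square-integrable functions of $(t,\xi_t,X_t^u)$, for $q=2$.

In both cases $K=1$. The *defects* of the regression are

$$
\varepsilon_q(u):=\big\|(\mathcal R^u-I)\lambda(X^u)\big\|_q,\qquad
\varepsilon'_q(u):=\big\|(\mathcal R^u-I)p(X^u)\big\|_q .
$$

They measure how well the regression reproduces the decoupling field along $X^u$. They do not measure how well it reproduces the adjoint process of $u$. By Proposition 2.1(4), **under (Markov), both defects vanish for regression on the current state.**

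From now on, $c$ and $C$ denote positive constants that depend only on $T,\mu,L,K$.

## 3 The regressed Newton method

### 3.1 Definition of the step

**Definition 3.1.** Let $u\in\mathbb L^q$ and $\mathcal R=\mathcal R^u$. Let $\operatorname{clip}$ be the projection of $\mathbb R$ onto $[0,P_{\max}]$. Define

$$
\begin{aligned}
\hat Y_t&=\mathcal R_t\Big[\Psi'(X_T)+\int_t^Tl_x\,ds\Big], & G_t&=l_u+\alpha_t\hat Y_t,\\
\hat P_t&=\operatorname{clip}\mathcal R_t\Big[\Psi''(X_T)+\int_t^Tf_s(\hat P_s)\,ds\Big], & \kappa_t&=\frac{l_{ux}+\alpha_t\hat P_t}{l_{uu}},\\
\hat\Pi_t&=-\mathcal R_t\Big[\int_t^T\kappa_s(G_s+\alpha_s\hat\Pi_s)\,ds\Big].
\end{aligned} \tag{3.1}
$$

We call $G=G(u)$ the *regressed gradient*. For $\sigma\in(0,1]$, set $\sigma_t=\sigma^{2-t/T}$ and $\mathcal N_\sigma(u)=u+v$, where

$$
v_t=-\sigma_t\,\frac{G_t+\alpha_t\hat\Pi_t}{l_{uu}}-\kappa_t\dot X^v_t . \tag{3.2}
$$

The equations for $\hat P$ and $\hat\Pi$ are fixed-point problems for maps $\Phi$ satisfying $|\Phi(Z)_t-\Phi(Z')_t|_q\le C\int_t^T|Z_s-Z'_s|_q\,ds$. For $\hat P$, the map acts on $[0,P_{\max}]$-valued processes. Picard iteration gives unique solutions in $\mathbb L^q$. The gain $\kappa$ is bounded and (3.2) is a linear ODE for $\dot X^v$, so $\mathcal N_\sigma(u)\in\mathbb L^q$.

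If $\mathcal R_t=\mathbb E_t$, then $\mathcal N_1$ is the exact Newton step of [GG22, Corollary 3.8]. With least squares, it is the continuous-time, infinite-sample form of the step in [GG22, Algorithm 8], up to the choice of truncation levels. The case $\sigma<1$ is used in Section 3.3.

The regression can lose information from the second iterate on.

**Example 3.2.** Let $T=3$ and $x_0=0$. Let $\eta$ be a symmetric random sign, $\mathcal F_t=\sigma(\eta)$ and $\xi_t=\eta\mathbf 1_{t<1}$. Take $l=\frac12(u-\xi_t)^2$, with $\alpha=0$ on $[1,2)$ and $\alpha=1$ elsewhere. Let $\Psi$ be smooth, even and convex, with $\Psi'=0$ on $[0,\frac14]$ and $\Psi'=1$ on $[\frac12,\infty)$. All three assumptions hold.

When $\Psi''(X_T)=0$, the Riccati process vanishes and the exact Newton step sends $u$ to $\xi-\alpha Y$. From $u^{(0)}=0$ we get $u^{(1)}=\xi$, and then $u^{(2)}=-\eta\mathbf 1_{[2,3]}$. For $t\in[1,2]$, we have $(\xi_t,X^{(2)}_t)=(0,0)$ and $Y_t^{(2)}=-\eta$. Regression on the current state returns $0$.

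### 3.2 Local quadratic convergence

**Theorem 3.3.** *Assume (Reg) and (Conv), and let the $\mathcal R^u$ be $L^q$-regressions. For every $u\in\mathbb L^\infty$,*

$$
\|\mathcal N_1(u)-u^*\|_q\le C\Big[\big(\|u-u^*\|_q+\varepsilon_q'(u)\big)\|u-u^*\|_\infty+\varepsilon_q(u)\Big]. \tag{3.3}
$$

*In particular, under (Markov) and with regression on the current state,*

$$\|\mathcal N_1(u)-u^*\|_\infty\le C\|u-u^*\|_\infty^2 .$$

*If $l$ and $\Psi$ are quadratic and both defects vanish, then $\mathcal N_1(u)=u^*$.*

The step uses $\hat Y$ and $\hat\Pi$ only through their sum. We show that this sum agrees to second order with $\lambda_t(X_t)$, which has no memory.

*Proof.* Set $e=u-u^*$ and $x=X-X^*=\dot X^e$. Let $\mathcal E$ be the bracket in (3.3). We write $O(\mathcal E)$ for a process whose $\mathbb L^q$ norm is at most $C\mathcal E$. In particular $e^2+x^2+x_T^2=O(\mathcal E)$.

*Step 1: the Riccati equation.* By Proposition 2.1, $|p_t(X_t)-P_t^*|\le C|x_t|$. Hence

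$$\|(\mathcal R-I)P^*\|_q\le\varepsilon'_q(u)+C\|e\|_q .$$

Apply $\mathcal R_t=\mathcal R_t\mathbb E_t$ to the equation of $P^*$, and compare with (3.1). The clipping is $1$-Lipschitz and fixes $P^*$, so

$$|\hat P_t-P^*_t|_q\le \varepsilon_q'(u)+C\|e\|_q+C\int_t^T|\hat P_s-P^*_s|_q\,ds .$$

Let $\kappa^*=(l^*_{ux}+\alpha P^*)/l^*_{uu}$. Gronwall's lemma gives

$$\|\kappa-\kappa^*\|_q\le C\big(\|e\|_q+\varepsilon'_q(u)\big). \tag{3.4}$$

*Step 2: the cancellation.* Since $\mathcal R_t$ is linear, $Q:=\hat Y+\hat\Pi$ satisfies

$$Q_t=\mathcal R_t\Big[\Psi'(X_T)+\int_t^T\big\{l_x-\kappa(l_u+\alpha Q)\big\}\,ds\Big]. \tag{3.5}$$

We compare $Q$ with $Z:=Y^*+P^*x$. Proposition 2.1 gives $|Z_t-\lambda_t(X_t)|\le Cx_t^2$, and therefore

$$(\mathcal R-I)Z=O(\mathcal E). \tag{3.6}$$

The process $x$ is bounded, continuous and of finite variation, and the martingale part of $P^*$ is bounded. Integration by parts yields

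$$
Z_t=\mathbb E_t\Big[\Psi'(X_T^*)+\Psi''(X_T^*)x_T+\int_t^T\big\{l_x^*+\big(l^*_{xx}-(\kappa^{*})^2l^*_{uu}\big)x-\alpha P^*e\big\}\,ds\Big]. \tag{3.7}
$$

By Taylor's formula and $l_u^*+\alpha Y^*=0$,

$$
l_u+\alpha Z=l^*_{uu}(e+\kappa^*x)+O(\mathcal E),\qquad l_x=l_x^*+l^*_{ux}e+l_{xx}^*x+O(\mathcal E). \tag{3.8}
$$

Since $l_{ux}^*-\kappa^*l_{uu}^*=-\alpha P^*$, the integrand in (3.7) equals $l_x-\kappa^*(l_u+\alpha Z)+O(\mathcal E)$. We also have $|l_u+\alpha Z|\le C\|e\|_\infty$. By (3.4), replacing $\kappa^*$ with $\kappa$ therefore costs $O(\mathcal E)$. Thus

$$Z_t=\mathbb E_t\Big[\Psi'(X_T)+\int_t^T\big\{l_x-\kappa(l_u+\alpha Z)\big\}\,ds\Big]+O(\mathcal E).$$

Apply $\mathcal R_t$, use (3.6), and subtract from (3.5). This gives

$$|Q_t-Z_t|_q\le C\mathcal E+C\int_t^T|Q_s-Z_s|_q\,ds,$$

so $Q=Z+O(\mathcal E)$.

*Step 3: the forward equation.* By Step 2, (3.8), (3.4) and the Lipschitz continuity of $l_{uu}$,

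$$\frac{l_u+\alpha Q}{l_{uu}}=e+\kappa x+O(\mathcal E).$$

By (3.2) with $\sigma=1$, the new error $e^+=e+v$ satisfies $e^+=-\kappa\dot X^{e^+}+O(\mathcal E)$. Gronwall's lemma proves (3.3).

Finally, suppose that the costs are quadratic and the defects vanish. Step 1 then gives $\hat P=P^*$. Moreover $Z=\lambda(X)$, and the Taylor expansions are exact. Every $O(\mathcal E)$ above is zero, so $e^+=0$. □

The proof allows a different regression for $\hat P$. Tuning the regressions of $Y$ and $\Pi$ separately, as considered in [GG22, Section 4.5], can be harmful even if one of them becomes exact.

**Example 3.4.** Keep $T,x_0,\eta,\xi$ as in Example 3.2. Take $\alpha=1$, $l=u^2/2$ and $\Psi=x^2/2$, with regression on the current state. Then $u^*=0$ and $\hat P_t=1/(4-t)$.

Let $u=b\eta\mathbf 1_{[2,3]}$ with $b>0$. On $[1,2]$, we have $Y=b\eta$ and $\hat Y=0$. Hence $\|Y-\hat Y\|_\infty=\|u-u^*\|_\infty$, and yet $\mathcal N_1(u)=u^*$.

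Now replace $\hat Y$ by the exact $Y$ in (3.1), and call the new control $u^+$. Each $\hat\Pi_t$ is a deterministic multiple of $\eta$, so $\hat\Pi$ vanishes on $[1,2]$. On that interval,

$$u_t^+=-b\eta-\frac{X_t^{u^+}}{4-t},\qquad \frac{|X^{u^+}_t|}{4-t}\le\|u^+\|_\infty .$$

It follows that $\|u^+-u^*\|_\infty\ge\frac12\|u-u^*\|_\infty$, however small $b$ is.

### 3.3 Global convergence with graded step lengths

Applied to the regressed gradient, the line search of [GG22, Algorithms 4 and 7] looks for $\sigma\in\{1,\beta,\beta^2,\dots\}$ such that

$$\|G(u+\sigma v)\|_\infty\le(1-\gamma\sigma)\|G(u)\|_\infty,\qquad v=\mathcal N_1(u)-u .$$

But $G$ is discontinuous, because an arbitrarily small step can make the state reveal new information.

**Example 3.5.** In Example 3.2, take $\alpha=3$ on $[1,2)$. Start from $u=-\eta\mathbf 1_{[2,3]}$ and regress on the current state. Then $G(u)=0$ on $[1,2)$ and $G(u)=-2\eta$ elsewhere. Also $v=-G(u)$.

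Under $u+\sigma v$, the state equals $2\sigma\eta$ on $[1,2]$, where it now reveals $\eta$. Its terminal value is $(4\sigma-1)\eta$. If $\sigma=1$ or $0<\sigma\le\frac18$, it follows that $|G(u+\sigma v)|=3$ on $[1,2)$, whereas $\|G(u)\|_\infty=2$. The search never stops when $\beta\le\frac18$. This includes the value $\beta=0.1$ used in [GG22].

We use the profile $\sigma_t=\sigma^{2-t/T}$ instead, which corrects late times faster than early times. There are precedents in deterministic differential dynamic programming [JM70], where one damps only the open-loop part of the update, or updates only on a terminal subinterval.

The analysis rests on the distance of a control to the optimal feedback. Let $\phi_t(\chi)$ be the solution $w$ of $l_u(t,w,\chi)+\alpha_t\lambda_t(\chi)=0$, and set

$$r_t:=u_t-\phi_t(X_t).$$

By Proposition 2.1, (F1) and $l_{uu}\ge\mu$,

$$|\phi_t(\chi')-\phi_t(\chi)|\le C|\chi'-\chi|,\qquad u_s^{t,\chi}=\phi_s(X^{t,\chi}_s). \tag{3.9}$$

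**Lemma 3.6.** *Let $u\in\mathbb L^q$. Then $c\|r\|_q\le\|u-u^*\|_q\le C\|r\|_q$. There is a process $m$ with values in $[\mu,L]$ such that*

$$|G_t-m_tr_t|_q+|\hat\Pi_t|_q\le C\Big(\int_t^T|r_s|_q\,ds+\varepsilon_q(u)\Big). \tag{3.10}$$

*Consequently,*

$$
\|u-u^*\|_q\le C\big(\|G(u)\|_q+\varepsilon_q(u)\big),\qquad \|G(u)\|_q\le C\big(\|u-u^*\|_q+\varepsilon_q(u)\big). \tag{3.11}
$$

*Proof.* Fix $t$ and let $(u',X')=(u^{t,X_t},X^{t,X_t})$. By (3.9), $|u_s-u_s'|\le|r_s|+C|X_s-X'_s|$. Gronwall's lemma gives, pathwise,

$$|X_s-X_s'|\le C\int_t^s|r|,\qquad |u_s-u'_s|\le|r_s|+C\int_t^s|r|. \tag{3.12}$$

For $t=0$ this yields $\|u-u^*\|_q\le C\|r\|_q$. The reverse bound follows from (3.9).

Since $\lambda_t(X_t)$ is the adjoint process of $u'$ at time $t$, (3.12) also gives

$$|Y_t-\lambda_t(X_t)|\le C\,\mathbb E_t\int_t^T|r_s|\,ds .$$

By the definition of $\phi$, we have $l_u+\alpha_t\lambda_t(X_t)=m_tr_t$, where $m_t$ is an average of values of $l_{uu}$. Hence

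$$G_t-m_tr_t=\alpha_t\mathcal R_t\big[Y_t-\lambda_t(X_t)\big]+\alpha_t(\mathcal R_t-I)\lambda_t(X_t).$$

This bounds the first term of (3.10). Gronwall's lemma in (3.1) gives $|\hat\Pi_t|_q\le C\int_t^T|G_s|_q\,ds$, which bounds the second term. Finally, (3.11) follows from (3.10), using Gronwall's lemma for the first inequality. □

Thus, when the defect vanishes, the regressed gradient is a valid stopping criterion, although it is not close to the true gradient in relative terms.

**Theorem 3.7.** *Assume (Reg) and (Conv), and let the $\mathcal R^u$ be $L^q$-regressions. There is $\sigma^{\max}=\sigma^{\max}(T,\mu,L,K)\in(0,1)$ with the following property. Let $0<\sigma\le\sigma^{\max}$ and $u^{(0)}\in\mathbb L^q$. Consider either of the iterations*

$$u^{(k+1)}=\mathcal N_\sigma(u^{(k)})\qquad\text{or}\qquad u_t^{(k+1)}=u_t^{(k)}-\sigma_t\,G_t(u^{(k)}).$$

*With $\bar\varepsilon=\sup_k\varepsilon_q(u^{(k)})$, we have for all $k$*

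$$
\|u^{(k)}-u^*\|_q\le \frac{C}{\sqrt\sigma}\max\Big\{(1-c\sigma^2)^k\|u^{(0)}-u^*\|_q,\ \bar\varepsilon\log\frac1\sigma\Big\}.
$$

*Proof.* Both updates have the form $v_t=-\sigma_tg_t-\tilde\kappa_t\dot X_t^v$, with $\tilde\kappa=\kappa$ or $\tilde\kappa=0$. By (3.10), $g=hr+d$, where

$$0<c_0\le h_t\le c_1,\qquad |d_t|_q\le C\Big(\int_t^T|r_s|_q\,ds+\bar\varepsilon\Big),$$

and $c_0,c_1$ depend only on $\mu$ and $L$. Gronwall's lemma gives $|\dot X_t^v|\le C\int_0^t\sigma_s|g_s|\,ds$.

The residual of the new control is

$$r^+_t=r_t+v_t-\big(\phi_t(X_t+\dot X_t^v)-\phi_t(X_t)\big).$$

If $\sigma c_1\le1$, then (3.9) implies

$$
|r_t^+|_q\le(1-c_0\sigma_t)|r_t|_q+\sigma_t|d_t|_q+C\int_0^t\sigma_s|g_s|_q\,ds . \tag{3.13}
$$

The second term involves the future and the third involves the past. The grading lets one weight control both. Put

$$\Lambda=\frac1T\log\frac1\sigma,\qquad w_t=e^{\Lambda(T-t)/2}\in[1,\sigma^{-1/2}].$$

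Since $\sigma_t=\sigma e^{-\Lambda(T-t)}$, the weight $w$ decreases exponentially, while $\sigma_tw_t$ increases exponentially. Precisely,

$$\int_t^Tw_s\,ds\le\frac2\Lambda w_t,\qquad\int_0^t\sigma_sw_s\,ds\le\frac2\Lambda\sigma_tw_t .$$

Assume $\Lambda\ge1$, and suppose that $|r_t|_q\le Bw_t$ for a.e. $t$, with $B\ge\Lambda\bar\varepsilon$. Then $|d_t|_q\le CBw_t/\Lambda$ and $|g_t|_q\le CBw_t$. By (3.13),

$$|r_t^+|_q\le Bw_t\big(1-c_0\sigma_t+C\sigma_t/\Lambda\big).$$

Choose $\sigma^{\max}$ so small that $\sigma c_1\le1$, $\Lambda\ge1$ and $C/\Lambda\le c_0/2$ whenever $\sigma\le\sigma^{\max}$. Since $\sigma_t\ge\sigma^2$, we obtain $|r_t^+|_q\le(1-c_0\sigma^2/2)Bw_t$. By induction,

$$|r_t^{(k)}|_q\le w_t\max\big\{(1-c_0\sigma^2/2)^k\|r^{(0)}\|_q,\ \Lambda\bar\varepsilon\big\}.$$

Lemma 3.6 concludes the proof. □

The threshold $\sigma^{\max}$ need not be known. The following algorithm finds a suitable $\sigma$ by testing a block of steps at a time.

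**Algorithm 1** Regressed Newton method with graded backtracking

```
Inputs: bounded control u(0), β ∈ (0,1)
for k = 0, 1, 2, ... do
    σ ← 1,  ũ ← N_1(u(k))
    while ‖G(ũ)‖_∞ > ½ ‖G(u(k))‖_∞ do
        σ ← βσ
        ũ ← result of ⌈σ^(-3)⌉ applications of N_σ, starting from u(k)
    end while
    u(k+1) ← ũ
end for
```

**Theorem 3.8.** *Assume (Reg), (Conv) and (Markov), and use regression on the current state. Let $u^{(0)}\in\mathbb L^\infty$ and $g_k=\|G(u^{(k)})\|_\infty$. There are constants $C_1$ and $N_0$, depending only on $T,\mu,L,\beta$, such that:*

1. *Each outer iteration of Algorithm 1 stops after at most $N_0$ applications of the maps $\mathcal N_\sigma$. Moreover, $g_{k+1}\le g_k/2$ and $\|u^{(k)}-u^*\|_\infty\le Cg_k$.*
2. *Once $C_1g_k\le\frac12$, every outer iteration is a single full Newton step, and $C_1g_{k+1}\le(C_1g_k)^2$.*

*For $\delta\le\frac14$, the accuracy $\|u^{(k)}-u^*\|_\infty\le\delta$ is therefore reached after at most*

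$$N_0\big\lceil\log_2^+(2C_1g_0)\big\rceil+\log_2\log_2(1/\delta)+C$$

*steps in total.*

*Proof.* Both defects vanish. For $\sigma\le\sigma^{\max}$, Theorem 3.7 and (3.11) show that the trial control satisfies

$$\|G(\tilde u)\|_\infty\le C\sigma^{-1/2}e^{-c/\sigma}g_k .$$

This is at most $g_k/2$ once $\sigma$ is below a threshold depending only on $T,\mu,L$. Together with (3.11), this proves the first point.

Theorem 3.3 and (3.11) give $\|G(\mathcal N_1(u))\|_\infty\le C_1\|G(u)\|_\infty^2$. So the first trial is accepted when $C_1g_k\le\frac12$, which proves the second point. After $j$ further iterations the error is at most $C2^{-2^j}$, and the count follows. □

The bound on the first phase is logarithmic in the initial gradient, whereas the bound in [GG22] for exact conditional expectations is linear in it. We have not optimized $\sigma^{\max}$ or $N_0$, and the proof gives poor values for long horizons.

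## 4 Comparison: gradient descent with the same regression

We now consider gradient descent with a constant step $\tau>0$:

$$u^{(k+1)}=u^{(k)}-\tau\,G(u^{(k)}). \tag{4.1}$$

Here $G$ is the gradient estimator of [GG22], in which $Y$ is regressed and the known term $l_u$ is not.

Set

$$a=\frac3{\sqrt2}\,e^{5\pi/4},\qquad T=a+e^{15\pi/4}-1 .$$

Let $N$ and $\eta$ be bounded random variables such that $1,N,\eta$ are linearly independent, and let $\mathcal F_t=\sigma(N,\eta)$. Consider

$$
\mathcal J(u)=\frac12\,\mathbb E\Big[\int_0^T(u_t-\eta\mathbf 1_{t<a})^2\,dt+(X_T^u)^2\Big],\qquad X^u_t=N+\int_0^tu_s\,ds . \tag{4.2}
$$

Assumptions (Reg), (Conv) and (Markov) hold with $\xi_t=(N,\eta)\mathbf 1_{t<a}$. The factor is switched off at time $a$, like the solar production after sunset in the application of [GG22]. As in that application, we use least squares on the affine functions of $(\xi_t,X^u_t)$.

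Let $H=\operatorname{span}(1,N,\eta)$ and $\mathcal B=L^\infty([0,T];H)$. The space $\mathcal B$ contains $u^*$ and is preserved by (4.1). It is the space of all bounded controls when $\Omega$ has three points.

**Theorem 4.1.** *For problem (4.2) with this regression, the following hold.*

1. *Both defects vanish at every control. Hence $\mathcal N_1(u)=u^*$ for every bounded $u$, and the graded gradient iteration of Theorem 3.7 converges linearly to $u^*$.*
2. *For every $\tau>0$, $u^*$ is an unstable fixed point of (4.1). That is, some neighbourhood of $u^*$ in $\mathcal B$ is left by sequences (4.1) that start arbitrarily close to $u^*$.*
3. *For every $0<\tau<1/(1+T)$, the set of $u^{(0)}\in\mathcal B$ for which $\mathcal J(u^{(k)})\to\min\mathcal J$ is meagre in $\mathcal B$.*

The proof is in Section 5.2. The Hessian of (4.2) has its spectrum in $[1,1+T]$. So for the steps in point 3, exact gradient descent converges from every initial control.

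**Remark 4.2.** A richer basis need not help. The proofs of points 2 and 3 use only second moments, so they apply unchanged to a nondegenerate Gaussian pair $(N,\eta)$. In that case, for $u\in\mathcal B$, the least-squares regression coincides on $H$ with $\mathbb E[\,\cdot\mid\xi_t,X_t^u]$.

## 5 Proofs

### 5.1 Proof of Proposition 2.1

**Point 1.** We represent a difference quotient by a Riccati equation, as in [MWZZ15]. Let $\delta u,\delta X,\delta Y$ be the differences between the optimal processes started from $\chi'$ and from $\chi$. A bar denotes the average of a second derivative along the segment joining the two trajectories. By (F1),

$$
\bar l_{uu}\delta u+\bar l_{ux}\delta X+\alpha\,\delta Y=0,\qquad
\delta Y_s=\mathbb E_s\Big[\bar\Psi''\delta X_T+\int_s^T(\bar l_{ux}\delta u+\bar l_{xx}\delta X)\,dr\Big].
$$

Eliminating $\delta u$ gives the system in (F2), with the coefficients (2.2) built from the averaged derivatives. The averaged Hessian is positive semidefinite, so the sign conditions hold. Hence $\delta Y=\tilde P\,\delta X$, where $\tilde P\in[0,P_{\max}]$ solves the averaged Riccati equation. Gronwall's lemma then gives, pathwise,

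$$|\delta X_s|+|\delta u_s|\le C|\chi'-\chi|. \tag{5.1}$$

The averaged derivatives therefore differ from those along either trajectory by at most $C|\chi'-\chi|$. This bound is $\mathcal F_t$-measurable. For $P=P^{t,\chi}$ or $P=P^{t,\chi'}$, and $s\ge t$, we get

$$|\tilde P_s-P_s|\le C|\chi'-\chi|+C\,\mathbb E_s\int_s^T|\tilde P_r-P_r|\,dr .$$

Iterating this inequality gives $|\tilde P_t-P_t|\le C|\chi'-\chi|$. Since $\lambda_t(\chi')-\lambda_t(\chi)=\tilde P_t(\chi'-\chi)$, the estimates follow. For quadratic costs, the three Riccati equations coincide.

**Point 2.** The restriction of $u^{t,\chi}$ to $[s,T]$ satisfies the optimality condition of the problem started from $X_s^{t,\chi}$. The claim follows from uniqueness in (F1) and (F2).

**Point 3.** Let $t_i=iT2^{-n}$. Consider the progressive processes equal to $Y^{t_i,X_{t_i}}$ and $P^{t_i,X_{t_i}}$ on $[t_i,t_{i+1})$. By points 1 and 2, they differ at time $t$ from $\lambda_t(X_t)$ and $p_t(X_t)$ by at most $C|X_t-X_t^{t_i,X_{t_i}}|$.

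Comparing with $u^*$ in (5.1) shows that the controls $u^{t_i,X_{t_i}}$ are uniformly bounded in $\mathbb L^2$. The difference above is thus $O(2^{-n})$ in $L^2(\Omega)$. The approximations converge almost surely for each $t<T$, and their upper limits are progressive versions.

**Point 4.** First take a deterministic $\chi=x$. Let $\mathcal H_s$ be the completion of $\sigma(\xi_r:t\le r\le s)$. By the Markov property, $\mathbb E_sV$ is $\mathcal H_s$-measurable for every integrable $\mathcal H_T$-measurable $V$.

Let $\mathcal U$ be the closed subspace of square-integrable controls on $[t,T]$ such that $u_s$ is $\mathcal H_s$-measurable for a.e. $s$. The gradient of the cost maps $\mathcal U$ into $\mathcal U$. At the minimizer over $\mathcal U$ it is also orthogonal to $\mathcal U$, so it vanishes. Hence $u^{t,x}\in\mathcal U$, and $\lambda_t(x)$ is $\mathcal H_t$-measurable. So is $p_t(x)$, because the Picard iterates of the clipped Riccati equation, started from $0$, are $(\mathcal H_s)$-adapted and converge to $P^{t,x}$.

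For a general $\chi$, point 1 shows that $\lambda_t(\chi)=\lambda_t(x)$ and $p_t(\chi)=p_t(x)$ on $\{\chi=x\}$. This proves the claim for simple random variables. We conclude by approximating $\chi$ with simple $\sigma(\chi)$-measurable variables and using point 1 again. □

### 5.2 Proof of Theorem 4.1

All the randomness is known at time $0$, so $Y_t=X_T$. Solving the optimality condition gives

$$p_t=\frac1{1+T-t},\qquad\lambda_t(\chi)=p_t\big(\chi+(a-t)^+\eta\big).$$

Thus $p_t$ and $\lambda_t(X^u_t)$ lie in the regression space. Point 1 follows from Theorems 3.3 and 3.7 with $q=2$.

*Step 1: the iteration map.* Let $S=N+a\eta$. Then $X_T^*=S/(1+T)$ and $u^*_t=\eta\mathbf 1_{t<a}-X_T^*$. For $t\ge a$, we have $X_T^*=p_tX_t^*$. Write $u=u^*+e$ with $e\in\mathcal B$, and $x_t=\int_0^te_s\,ds$. Then

$$
G_t(u)=\begin{cases}e_t+x_T,&t<a,\\ e_t+p_tx_t+\mathcal R_t^u[x_T-p_tx_t],&t\ge a.\end{cases} \tag{5.2}
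$$

Iteration (4.1) is given by the map $F(e)=e-\tau G(u^*+e)$.

Let $O\subset\mathcal B$ be the set of $e$ such that $\operatorname{Var}X^u_t>0$ for all $t\in[a,T]$. It is open and contains $0$. On $O$, for $t\ge a$,

$$\mathcal R^u_tV=\mathbb EV+\frac{\operatorname{Cov}(V,X_t)}{\operatorname{Var}X_t}(X_t-\mathbb EX_t).$$

So on $O$ we can write $F(e)=(1-\tau)e-\tau\Phi(x)$. Here $\Phi$ is real-analytic from an open subset of $C([0,T];H)$ to $\mathcal B$, and $\Phi(0)=0$. The map $e\mapsto x$ is compact. Hence $F$ is analytic on $O$, and $DF(e)-(1-\tau)I$ is compact for each $e\in O$.

*Step 2: an unstable eigenvalue.* Write $M:=DF(0)=I-\tau D$. The bracket in (5.2) vanishes at $e=0$, so $D$ is obtained by replacing $\mathcal R_t^u$ with the projection onto $\operatorname{span}(1,S)$.

Let $\zeta\ne0$ be orthogonal to $1$ and $S$ in $H$. In the basis $(1,S,\zeta)$, the operator $D$ acts separately on each coordinate $\varphi\in L^\infty[0,T]$. Put $y(t)=\int_0^t\varphi$. On the first two coordinates, $D\varphi=\varphi+y(T)$. On the third,

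$$(D\varphi)(t)=\varphi(t)+y(T)\mathbf 1_{t<a}+p_t\,y(t)\mathbf 1_{t\ge a}. \tag{5.3}$$

Let $z=(1+i)/3$ and define

$$y(t)=-zt\ \text{ on }[0,a],\qquad y(t)=(1+T-t)^z\ \text{ on }[a,T].$$

The two formulas agree at $t=a$, because

$$(1+T-a)^z=e^{5\pi/4}e^{5\pi i/4}=-e^{5\pi/4}\,\frac{1+i}{\sqrt2}=-za .$$

We have $y(0)=0$ and $y(T)=1$. The derivative $\varphi=y'$ equals $-zy(T)$ on $[0,a)$ and $-zp_ty(t)$ on $[a,T]$. By (5.3), $\varphi$ is an eigenfunction of the complexification of $D$, with eigenvalue

$$\nu=1-\frac1z=-\frac12+\frac32\,i .$$

For every $\tau>0$,

$$|1-\tau\nu|^2=1+\tau+\tfrac52\tau^2>\max\{1,(1-\tau)^2\}.$$

*Step 3: instability.* The spectrum of $M$ can accumulate only at $1-\tau$. We can therefore choose $\rho$ with $\max\{1,|1-\tau|\}<\rho<|1-\tau\nu|$ such that the circle of radius $\rho$ misses the spectrum.

The spectral decomposition gives $M$-invariant closed subspaces with $\mathcal B=\mathcal B_1\oplus\mathcal B_2$ and $\mathcal B_1\neq\{0\}$. For some $\gamma>0$ and an equivalent norm of the form $\|d\|=\max(\|d_1\|,\|d_2\|)$,

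$$\|Md_1\|\ge(\rho+\gamma)\|d_1\|,\qquad\|Md_2\|\le(\rho-\gamma)\|d_2\|.$$

Let $U\subset O$ be a closed ball centred at $0$ on which $F-M$ is $\gamma$-Lipschitz. Suppose that $e,e'\in U$ and that $d=e-e'$ satisfies $\|d_2\|\le\|d_1\|$. Then $d^+=F(e)-F(e')$ satisfies

$$\|d_2^+\|\le\rho\|d_1\|\le\|d_1^+\|.$$

Let $W$ be the closed set of points whose entire forward orbit stays in $U$. Since $\rho>1$ and $U$ is bounded, two distinct points of $W$ cannot differ by an element of $\mathcal B_1$. As $0\in W$, every nonzero point of $\mathcal B_1$ has an iterate outside $U$. This proves point 2. It also shows that $W$ is nowhere dense.

*Step 4: $F$ is a local diffeomorphism on a dense open set.* Assume now that $\tau<1/(1+T)$. Each coordinate operator of $D$ has norm at most $1+T$, so $M$ is invertible.

We claim that $O$ is dense and connected. Identify $H/\mathbb R1$ with $\mathbb C$. The map sending $e$ to the class of $X^u|_{[a,T]}$ is a continuous affine surjection from $\mathcal B$ onto the Banach space of Lipschitz paths $[a,T]\to\mathbb C$. It is open and has convex fibres, and $O$ is the preimage of the nonvanishing paths. These paths are dense: a Lipschitz curve has zero area, so arbitrarily small translates of it avoid $0$. They form a connected set: each is $e^\psi$ with $\psi$ Lipschitz, and $s\mapsto e^{s\psi}$ joins it to $1$. The claim follows.

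Let $O'$ be the open set of $e\in O$ at which $DF(e)$ is invertible. It contains $0$. We use the analytic Fredholm theorem [RS80, Theorem VI.14]: a holomorphic family of operators of the form identity plus compact, on a connected domain, is either nowhere invertible or invertible off a discrete set. Applied along segments, it shows that $O'$ is dense in every open ball of $O$ that it meets. The closure of $O'$ in $O$ is therefore open and closed. Hence $O'$ is dense in $O$, and so in $\mathcal B$.

*Step 5: generic failure.* We pull $W$ back by the iterates, as in the proof that gradient descent avoids saddle points [LSJR16]. The map $F$ is continuous and open on the dense open set $O'$. So the preimage under $F$ of a nowhere dense set is nowhere dense, and $\bigcup_{k\ge0}F^{-k}(W)$ is meagre.

Suppose that $\mathcal J(u^{(k)})\to\min\mathcal J$. By strong convexity, $e^{(k)}\to0$ in $L^2(dt\otimes d\mathbb P)$. Thus $x^{(k)}\to0$ in $C([0,T];H)$, and $e^{(k+1)}=(1-\tau)e^{(k)}+o(1)$ in $\mathcal B$. It follows that $e^{(k)}\to0$ in $\mathcal B$, so some iterate lies in $W$. The initial error therefore belongs to the meagre set above, which proves point 3. □

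## 6 Conclusion

For the scalar convex problems of [GG22] with Markov coefficients, the Newton method need not remember its previous states. Conditioning on the factor and the current state preserves quadratic convergence, provided the two linear backward equations use the same regression. Step lengths graded in time restore global convergence. For gradient descent, the same loss of information can make the optimum unstable at every constant step size.

We have not treated time discretization or sampling errors, in particular the dependence created by reusing one sample at every iteration. The problem in Theorem 4.1 has a condition number of about $1.3\times10^5$, and we do not know how small a condition number allows the instability.
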